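# The Exact Limit of Topology-Independent Robustness for Monotone Aggregators under Label Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under label poisoning attacks, decentralized gradient descent with the weighted mean has learning error $\delta^2A^2$ on every connected network, where $\delta$ is the fraction of poisoned agents and $A$ bounds their disturbance. The known lower bound has order $\delta^2\min\{A^2,\xi^2\}$, where $\xi$ is the data heterogeneity. This leaves open how much can be gained when $A\gg\xi$. We answer the question exactly for monotone, translation-equivariant aggregators that are not tuned to $\xi$. We construct a one-parameter family of *power aggregators*. Every aggregator in the class is matched or beaten by a single member of this family, simultaneously for all contamination rates and all $\kappa=A/\xi\ge1/(1-2\delta)$ at which its error is nontrivial. This yields the exact minimax error in every dimension. For $\delta\le1/7$, the weighted mean is minimax optimal if and only if $\delta\kappa\log\frac{(1-\delta)\kappa}{1+\delta\kappa}\le0.2784\ldots$. A corresponding lower bound holds when the regular network is connected and the local contamination rate is arbitrarily small.

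## I. Introduction

In decentralized learning, agents alternate between local gradient steps and aggregation of their neighbors' models. A label poisoning attack corrupts the labels of some agents, who still execute the protocol faithfully. Peng, Li, Vlaski and Ling [1] showed that the weighted mean then has learning error $O(\delta^2A^2)$ on any connected network. Their guarantee for robust aggregators does not involve $A$, but it needs a well-connected regular network and a small local contamination rate $\delta_{\max}$.

The comparison in [1] is made for $A=\Theta(\xi)$. For $A\gg\xi$ one would like both benefits at once: independence of the topology and insensitivity to $A$. This paper determines how far the two can be combined. We find that **the weighted mean is exactly optimal up to a sharp threshold on $A/\xi$, beyond which a nonlinear aggregator is better**. Our contributions are as follows.

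**C1)** We construct power aggregators, indexed by $a\in(0,1]$. They exchange only models and need no knowledge of $\xi$. Their learning errors are topology-independent and involve $A^a$ in place of $A$.

**C2)** We prove that no monotone aggregator improves on this family, even by a constant factor. The key step shows that, on long line graphs, every monotone aggregator is limited by an M-estimator with a fixed score function.

**C3)** We derive the exact minimax error and the threshold for optimality of the weighted mean. We also show that, on networks whose regular agents remain connected, no monotone aggregator can guarantee less than the order $\min\{\delta^2A^2,\delta_{\max}^2\xi^2/\log^2(A/\xi)\}$.

### A. Related Works

The closest works are [1] and its centralized predecessor [2]. They prove lower bounds of order $\delta^2\min\{A^2,\xi^2\}$ and, for majority-dominant robust aggregators, $\delta_{\max}^2\min\{A^2,\xi^2\}$. Neither bound grows with $A$ beyond $\xi$. Moreover, the regular agents in their constructions are fully connected, which forces $\delta_{\max}\le\delta$. Our bounds do grow with $A$, and they cover $\delta\ll\delta_{\max}$.

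For Byzantine agents, topology-dependent guarantees appear in [3]–[5] and impossibility results in [4], [5]. Those impossibility results allow agents to depart from the protocol, which label-poisoned agents cannot do.

M-estimators go back to Huber [6], and [7] applies them within each neighborhood. Gossip algorithms for global robust statistics [8], [9] maintain auxiliary variables, so they fall outside the algorithm studied here. Our aggregator computes a global $L_{1+a}$ estimate of the gradients without such variables.

Our proofs adapt several classical ideas. We read gossip as dual gradient descent, as in [10], and build subsolutions from orbits of monotone maps, as in [11]. We obtain an additive scale by counting repetitions, as in measurement theory [12]. Finally, we find an invariant ray in a cone by a fixed-point argument of Krein–Rutman type [13].

### B. A Motivating Example

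Suppose that $1\%$ of the agents are poisoned and $A=100\xi$. The weighted mean may then stop at a gradient norm of $\xi$. An isolated regular agent does as well by finding a stationary point of its own cost. Local trimming does not help, since on a line graph it can leave the same error without any attack (Remark 1).

Now let each agent move toward the weighted mean of its neighborhood by an amount roughly proportional to the *square* of its distance from that mean. This reverses the logic of clipping: an agent in strong disagreement yields more. Poisoned agents obey the rule too, and so they discount their own gradients. Theorem 1 with $a=1/2$ gives a gradient norm below $0.33\xi$ on every connected network. This raises the question:

> ***What is the smallest learning error that an aggregator can guarantee on all networks?***

## II. Problem Formulation

We use the model of [1]. An undirected connected network has agent set $\mathcal W$, with $W=|\mathcal W|\ge2$ and maximal degree $d_{\max}$. Agent $w$ has neighbors $\mathcal N_w$, excluding itself, and a cost $f_w:\mathbb R^D\to\mathbb R$. The agents in a set $\mathcal R$ of size $R$ are regular, and the others are poisoned. The goal is to minimize
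$$f(x)=\frac1R\sum_{w\in\mathcal R}f_w(x).$$
The local contamination rate $\delta_{\max}$ is the largest fraction of poisoned agents in the closed neighborhood of a regular agent.

**Algorithm 1.** Set $x_w^0=x^0$ and $\gamma=1/\sqrt K$. For $k=0,\dots,K-1$, every agent computes
$$y_w^{k+1}=x_w^k-\gamma\nabla f_w(x_w^k),\qquad x_w^{k+1}=\mathrm{Agg}\big(y_w^{k+1};\{y_v^{k+1}:v\in\mathcal N_w\}\big).$$

The aggregator acts on an agent's own vector and the multiset of its neighbors' vectors. All agents use the same rule. The rule may depend on the entire network, on $K$, and on the smoothness constant $L$. It is told nothing else about the costs, nor where the poisoned agents are. We write $\bar x^k=\frac1R\sum_{w\in\mathcal R}x_w^k$.

## III. Convergence Analysis

The assumptions are those of [1], and each holds for all $x$.

**Assumption 1 (Lower boundedness).** $f(x)\ge f^*>-\infty$.

**Assumption 2 (Lipschitz gradients).** Every $\nabla f_w$ is $L$-Lipschitz.

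**Assumption 3 (Bounded heterogeneity).** $\|\nabla f_w(x)-\nabla f(x)\|\le\xi$ for $w\in\mathcal R$.

**Assumption 4 (Bounded disturbances).** $\|\nabla f_w(x)-\nabla f(x)\|\le A$ for $w\notin\mathcal R$.

Throughout, $0\le\delta<1/2$ and $\kappa\ge1/(1-2\delta)$. For $\delta$ bounded away from $1/2$, smaller values of $\kappa$ belong to the regime $A=O(\xi)$ of [1], [2]. Logarithms are natural.

**Definition 1 (Relative error).** $\mathrm{Err}(\delta,\kappa)$ is the least $\epsilon\in[0,\infty]$ such that
$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\|\nabla f(\bar x^k)\|^2\le\epsilon^2\xi^2$$
for every connected network, every $\xi>0$, and every instance that has at most $\delta W$ poisoned agents and satisfies Assumptions 1–4 with $A=\kappa\xi$.

An aggregator may thus be designed for given $\delta$ and $\kappa$, but not for a given $\xi$. The weighted mean has $\mathrm{Err}=\delta\kappa$ (Appendix A). As explained in Section I-B, we regard $\mathrm{Err}\ge1$ as trivial.

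### A. Main Results

**Definition 2 (Monotone aggregator).** An aggregator is *monotone* if it maps inputs on the first coordinate axis to that axis, and the resulting scalar function:

- is nondecreasing in each input;
- commutes with adding a constant to all inputs;
- vanishes when all inputs vanish.

Examples are the trimmed mean, the coordinate-wise median, and the equal-weight versions of the weighted mean and of clipped gossip with a fixed radius. Linearity, differentiability and scale equivariance are not required.

**Definition 3 (Power aggregator).** For $a\in(0,1]$, let $\alpha=\min\{1/2,K^{-1/24}\}$ and
$$\psi_\alpha(z)=\Big(\alpha+\min\Big\{\|z\|^{a-1},\frac1{2\alpha}\Big\}\Big)z,\qquad\psi_\alpha(0)=0.$$
The power aggregator with exponent $a$ outputs
$$y_w+\gamma\,\psi_\alpha^{-1}\Big(\frac{\alpha}{2d_{\max}\gamma}\sum_{v\in\mathcal N_w}(y_v-y_w)\Big).$$

Inverting $\psi_\alpha$ amounts to solving one scalar equation. The aggregator is monotone because $t\mapsto\gamma\psi_\alpha^{-1}(\alpha t/\gamma)$ is nondecreasing and $1$-Lipschitz on $\mathbb R$.

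To state its error, define for $0<\epsilon<1$
$$J_a(\epsilon)=\max_{0\le u\le\frac{1-\epsilon}{1+\epsilon}}\frac{u^a-u}{1+u}\;+\;\frac{\delta}{1-\delta}(1+\epsilon)^{1-a}(\kappa-\epsilon)^a,\tag{1}$$
and let
$$E_a(\delta,\kappa)=\inf\big(\{\epsilon\in(0,1):J_a(\epsilon)\le\epsilon\}\cup\{1\}\big).$$
The first term of (1) is the bias caused by skewed regular gradients, and the second is the influence of the attack. The ratio $J_a(\epsilon)/\epsilon$ is continuous and nonincreasing, and it is strictly decreasing if $\delta>0$. Note that $E_1=\min\{\delta\kappa,1\}$.

**Theorem 1.** *In every dimension, the power aggregator with exponent $a$ satisfies $\mathrm{Err}(\delta,\kappa)\le E_a(\delta,\kappa)$ whenever $E_a(\delta,\kappa)<1$. On each instance, its consensus error satisfies $\max_w\|x_w^k-\bar x^k\|^2=O(K^{-5/6})$ uniformly in $k$.*

For $a=1/2$, the first term of (1) is at most $(\sqrt2-1)/2$. This gives the value quoted in Section I-B.

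### B. Lower Bounds of Learning Errors

Our main theorem is the converse of Theorem 1.

**Theorem 2.** *For every monotone aggregator there is an exponent $a\in(0,1]$ such that*
$$\mathrm{Err}(\delta,\kappa)\ge E_a(\delta,\kappa)\qquad\text{for all }(\delta,\kappa).$$
*This holds already for line graphs and convex costs.*

One exponent serves for all $(\delta,\kappa)$, including $\delta=0$. Theorems 1 and 2 therefore describe every attainable trade-off between attack-free accuracy and robustness in the nontrivial range.

A poisoned agent disconnects a line, but disconnection is not the cause of the lower bound. Let $\mathcal C_{m,N}$ consist of a line of *spine* agents $0,\dots,N+1$, each with $m-1$ pendant leaves. For each $1\le i\le N$, *mark* one agent: spine agent $i$ if $m=1$, and one of its leaves if $m\ge2$. Define $\mathrm{Err}_m\le\mathrm{Err}$ by restricting Definition 1 to these networks, with only marked agents allowed to be poisoned. For $m\ge2$, the regular network is then connected and $\delta_{\max}\le1/(m+2)$. Put
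$$\Lambda(\delta,\kappa)=\frac{\log(1+\delta\kappa\log\kappa)}{\log\kappa}.$$

**Theorem 3.** *Let $m\ge1$, $0<\delta\le1/(3m)$ and $\kappa\ge3$. Every monotone aggregator satisfies*
$$\mathrm{Err}_m(\delta,\kappa)\ge\frac{\Lambda(m\delta,\kappa)}{21m}.$$

The learning error is thus $\Omega(\min\{\delta^2A^2,\delta_{\max}^2\xi^2/\log^2\kappa\})$, and it is $\Omega(\delta_{\max}^2\xi^2)$ once $\kappa\ge(m\delta)^{-2}$. Up to the logarithm, no monotone aggregator beats the better of the two rates compared in [1].

**Corollary 1.** *Let $0<\delta<1/3$. The infimum of $\mathrm{Err}(\delta,\kappa)$ over monotone aggregators equals*
$$E^*(\delta,\kappa)=\inf_{0<a\le1}E_a(\delta,\kappa)<1.$$

*(i) Let $u_*=0.2784\ldots$ solve $1+u+\log u=0$. For $\delta\le1/7$, the weighted mean attains $E^*$ if and only if*
$$\delta\kappa\log\frac{(1-\delta)\kappa}{1+\delta\kappa}\le u_*.\tag{2}$$

*(ii) For $\kappa\ge3$, we have $\Lambda(\delta,\kappa)/21\le E^*\le4\Lambda(\delta,\kappa)$.*

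*(iii) For fixed $\delta$, we have $E^*\to1$ as $\kappa\to\infty$.*

Table I evaluates the threshold (2).

| $\delta$ | $0.1$ | $0.01$ | $0.001$ | $\delta\to0$ |
|---|---|---|---|---|
| Threshold on $A/\xi$ | $\approx3.4$ | $\approx12$ | $\approx67$ | $\sim u_*/(\delta\log\frac1\delta)$ |

*Table I. The largest $A/\xi$ for which the weighted mean is minimax optimal.*

On a complete graph with $D=1$ and small $\delta$, the trimmed mean has relative error $O(\delta)$ for every $\kappa$ [1], [2]. By (iii), topology independence can therefore cost a factor of order $\delta^{-2}$ in the learning error.

**Remark 1.** FABA and IOS are not monotone, but discarding inputs does not help them on a line. Suppose that a rule outputs $z$ whenever a strict majority of its inputs equal $z$. On a line of four regular agents, take $x^0=0$ and
$$f_w(x)=\tfrac L2(x-2\xi/L)_+^2-h_wx,\qquad h=(0,0,2\xi,2\xi).$$
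The two halves evolve separately, so $\bar x^k\le2\xi/L$ and $|f'(\bar x^k)|=\xi$ whenever $\gamma\le1/L$. Hence $\mathrm{Err}\ge1$. This is the disagreement phenomenon observed in [3].

## IV. Conclusion

Among monotone aggregators that are not tuned to $\xi$, the guarantee of the weighted mean cannot be improved below the threshold (2). Above it, the best possible improvement is given by the power aggregators.

These results concern the limiting error with exact gradients. The transient terms depend on the topology, and we have not optimized them. The lower bounds do not cover general non-monotone rules, agent-specific rules, or algorithms that exchange additional variables.

## Appendix A. Proof of Theorem 1

Fix $\epsilon\in(0,1)$ with $J_a(\epsilon)\le\epsilon$, and fix an instance. Let $\psi(z)=\|z\|^{a-1}z$, which is the gradient of a strictly convex function.

The radial profile of $\psi_\alpha$ has slopes in $[\alpha,1/\alpha]$. Hence $\psi_\alpha=\nabla\varphi_\alpha$ for an $\alpha$-strongly convex, $\alpha^{-1}$-smooth function $\varphi_\alpha$. Its conjugate $\varphi_\alpha^*$ has the same two properties, and $\nabla\varphi_\alpha^*=\psi_\alpha^{-1}$.

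**Lemma 1.** *Consider vectors $g_w$ with regular mean $\mu$, where $\|g_w-\mu\|\le\xi$ for regular agents and $\|g_w-\mu\|\le\kappa\xi$ for poisoned agents. Let $b_\alpha$ be the supremum, over all such vectors, of the distance from $\mu$ to the root $c$ of $\sum_w\psi_\alpha(g_w-c)=0$. Then $\limsup_{\alpha\to0}b_\alpha\le\epsilon\xi$.*

*Proof.* We first bound the root $c$ of $\sum_w\psi(g_w-c)=0$. By homogeneity, take $\xi=1$. Suppose that $\|c-\mu\|>\epsilon$, and put
$$e=\frac{\mu-c}{\|\mu-c\|},\qquad z_w=g_w-\mu+\epsilon e.$$
Then $g_w-c$ equals $z_w$ plus a positive multiple of $e$. Strict monotonicity of $\psi$ gives
$$\sum_w\langle\psi(z_w),e\rangle<0.\tag{3}$$

Let $\eta\ge0$ be the maximum in (1). For a regular agent, we have $\|z_w\|\le1+\epsilon$ and
$$t_w:=\frac{\langle z_w,e\rangle}{1+\epsilon}\in\Big[-\frac{1-\epsilon}{1+\epsilon},\,1\Big].$$
The quantity $(1+\epsilon)^{-a}\langle\psi(z_w),e\rangle$ is at least $t_w$ if $t_w\ge0$, and at least $-|t_w|^a$ if $t_w<0$. In both cases it is at least $(1+\eta)t_w-\eta$.

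The regular mean of $t_w$ is $\epsilon/(1+\epsilon)$. So the regular agents contribute at least $R(1+\epsilon)^{a-1}(\epsilon-\eta)$ to (3). Each poisoned agent contributes at least $-(\kappa-\epsilon)^a$, and there are at most $R\delta/(1-\delta)$ of them. The total is at least $R(1+\epsilon)^{a-1}(\epsilon-J_a(\epsilon))\ge0$, contradicting (3).

Now translate so that $\mu=0$. The admissible vectors form a compact set, and each root for $\psi_\alpha$ lies in their convex hull. Also $\psi_\alpha\to\psi$ uniformly on bounded sets. Hence every limit point of data and roots as $\alpha\to0$ solves the equation for $\psi$, which proves the lemma. ∎

We next show that the network follows this root. Below, $O(\cdot)$ may depend on the instance but not on $k$ or $K$. Matrix norms are Frobenius norms, and $K$ is large.

*Step 1: consensus.* Let $P$ be the graph Laplacian divided by $2d_{\max}$, so that $0\preceq P\preceq I$. Let $\omega$ be its smallest positive eigenvalue. Stack $x_w^k$, $y_w^k$ and $\nabla f_w(x_w^k)$ as the rows of $X^k$, $Y^k$ and $G^k$, with $Y^0=X^0$. Applying $\psi_\alpha^{-1}$ row by row, the algorithm reads
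$$U^k=\psi_\alpha^{-1}(-\alpha PY^k/\gamma),\qquad X^k=Y^k+\gamma U^k,\qquad Y^{k+1}=Y^k+\gamma(U^k-G^k).$$
For $Q^k=P^{1/2}Y^k/\gamma$, it follows that
$$Q^{k+1}=\Gamma(Q^k)-P^{1/2}G^k,\qquad\Gamma(Q)=Q+P^{1/2}\psi_\alpha^{-1}(-\alpha P^{1/2}Q).\tag{4}$$

On the subspace $\mathbf 1^\top Q=0$, the map $\Gamma$ is a unit gradient step for $\alpha^{-1}\sum_w\varphi_\alpha^*(-\alpha(P^{1/2}Q)_w)$. This function is $1$-smooth and $\alpha^2\omega$-strongly convex there. Thus $\Gamma$ is $(1-\alpha^2\omega)$-Lipschitz, and $\Gamma(0)=0$.

Let $\bar y^k$ be the average of all rows of $Y^k$, and let $\mu^k=\nabla f(\bar y^k)$. Since $\|U^k\|\le\|Q^k\|$, we have $\|x_w^k-\bar y^k\|=O(\gamma\|Q^k\|)$. By Assumptions 2–4, each row of $G^k$ is within $O(1+\gamma\|Q^k\|)$ of $\mu^k$. As $P^{1/2}\mathbf 1=0$, (4) yields
$$\|Q^{k+1}\|\le(1-\alpha^2\omega+O(\gamma))\|Q^k\|+O(1).$$
Since $Q^0=0$ and $\gamma=o(\alpha^2)$, we obtain
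$$\|Q^k\|=O(\alpha^{-2}),\qquad\|x_w^k-\bar y^k\|=O(\gamma\alpha^{-2})=O(K^{-5/12}).\tag{5}$$
This proves the consensus bound.

*Step 2: a common velocity.* For a sequence $s$, write $[s]=(\frac1K\sum_{k<K}\|s^k\|^2)^{1/2}$. Let
$$r^k=\|Q^{k+1}-Q^k\|=\|P^{1/2}(U^k-G^k)\|,$$
so that $r^0=O(1)$. From $X^{k+1}-X^k=\gamma(U^{k+1}-G^k)$, Assumption 2 and (4),
$$r^{k+1}\le(1-\alpha^2\omega)r^k+O\big(\gamma(\alpha^{-2}+\|\mu^k\|)\big).$$
The triangle inequality for $[\cdot]$, with $r^0/\sqrt K=O(\gamma)$, gives $[r]=O(\gamma\alpha^{-4})(1+[\mu])$.

*Step 3: descent.* Let $c^k$ be the average row of $G^k-U^k$. Then $\bar y^{k+1}=\bar y^k-\gamma c^k$, and
$$U_w^k=\nabla f_w(\bar y^k)-c^k+O(r^k+\gamma\alpha^{-2}).$$
Moreover $\sum_w\psi_\alpha(U_w^k)=0$, because $\mathbf 1^\top P=0$. The map $\psi_\alpha$ is $\alpha^{-1}$-Lipschitz and $\alpha$-strongly monotone. So $c^k$ is within $O(\alpha^{-2}(r^k+\gamma\alpha^{-2}))$ of the root in Lemma 1 for $g_w=\nabla f_w(\bar y^k)$. Since $\gamma\alpha^{-6}=K^{-1/4}$,
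$$[c-\mu]\le b_\alpha+O(K^{-1/4})(1+[\mu]).$$
For $\gamma\le1/L$, smoothness gives
$$f(\bar y^{k+1})\le f(\bar y^k)-\tfrac\gamma2\|\mu^k\|^2+\tfrac\gamma2\|c^k-\mu^k\|^2.\tag{6}$$
Summing over $k$ yields $[\mu]^2\le[c-\mu]^2+O(K^{-1/2})$, and hence $[\mu]\le b_\alpha+O(K^{-1/4})$. Lemma 1 and (5) now show that $\mathrm{Err}\le\epsilon$. Letting $\epsilon\downarrow E_a$ completes the proof. ∎

*The weighted mean.* Here all models stay within $O(\gamma)$ of their average [1, proof of Theorem 2]. The average moves along the mean of all gradients, which is within $\delta A+O(\gamma)$ of $\nabla f$. Thus (6) gives $\mathrm{Err}\le\delta\kappa$. Regular costs $\frac L2x^2$ and poisoned costs $\frac L2x^2-Ax$ give equality.

## Appendix B. Proof of Theorem 2

The proof has three steps. An error guarantee first yields static inequalities for the aggregator. On long networks these yield an additive score function. Finally, since the guarantee holds for all $\xi$, the score can be taken to be a power. We treat all $m$ at once.

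We start from $x^0=0$ and use costs that depend only on the first coordinate, so the iteration is scalar. Let $T:\mathbb R^W\to\mathbb R^W$ be the aggregation step on $\mathcal C_{m,N}$. It preserves the coordinatewise order, commutes with adding constants, and fixes constant vectors. In particular, it is $1$-Lipschitz in the maximum norm.

For a given $K$, call a label vector $h\in\mathbb R^W$ *certified* if there are $z,z'\in\mathbb R^W$ such that, in every coordinate,
$$T(z)+\gamma h>z,\qquad T(z')-\gamma h<z'.\tag{7}$$

**Lemma 2.** *Suppose that $\epsilon_0=\mathrm{Err}_m(\delta,\kappa)<1$, and declare at most $\delta W$ marked agents poisoned. Let $h$ have regular mean $\mu>\epsilon_0\xi$, with $|h_w-\mu|\le\xi$ for regular agents and $|h_w-\mu|\le\kappa\xi$ for poisoned agents. Then $h$ is certified for all large $K$.*

*Proof.* Reflecting the axis exchanges the two inequalities in (7), so we prove only the first. The hypotheses survive subtracting a small constant from $h$. It therefore suffices to find $z$ with $T(z)+\gamma h\ge z$.

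We begin with the following claim. *For each $C>0$ there is $C'$, independent of $K$, such that for all large $K$ some $z\in[0,C']^W$ satisfies*
$$z_w\ge C\ \text{ for }w\in\mathcal R,\qquad z_w\le T_w(z)+\gamma h_w\ \text{ whenever }z_w>0.\tag{8}$$

Let $\ell=\max_w|h_w|/L$ and $M=C+(W+1)\ell$. The convex costs
$$f_w(x)=\tfrac L2(x-M)_+^2-h_wx$$
satisfy Assumptions 1–4. For $\gamma\le1/L$, each gradient step is a nondecreasing map that sends $C':=M+\ell$ to at most $C'$. So all iterates are at most $C'$.

If some regular agent has $x_w^k\le C+\ell$, then $\bar x^k\le M$ and $f'(\bar x^k)=-\mu$. Since $\mu>\epsilon_0\xi$, this cannot happen at every $k<K$ when $K$ is large. At some $k$, therefore, all regular agents have $x_w^k>C+\ell$, and hence $y_w^{k+1}\ge C$.

With $y^0=0$, we have $y^{j+1}\le T(y^j)+\gamma h$ for all $j$. The coordinatewise maximum $z=\max_{0\le j\le K}y^j$ thus satisfies (8). This proves the claim, and also the lemma if no agent is poisoned.

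Otherwise, define $\tilde h$ to equal $h$ on the poisoned agents and a large constant on the others. Regard $\tilde h$ as an instance in which *every* agent is regular. As the constant grows, the ratio of the mean of $\tilde h$ to its largest deviation from that mean tends to $1$, because $R>W/2$. Since $\epsilon_0<1$, the claim applies to $\tilde h$ with $C=1$. It gives $\tilde z\in[1,\tilde C]^W$ with $T(\tilde z)+\gamma\tilde h\ge\tilde z$, where $\tilde C$ is independent of $K$.

Now apply the claim to $h$ with $C=\tilde C$, obtaining $z$. Where $z_w\ge\tilde z_w$, we have $z_w>0$ and (8) applies. Every other agent is poisoned, so $h_w=\tilde h_w$ there. By monotonicity of $T$, the vector $\max\{z,\tilde z\}$ has the required property. ∎

A *word* assigns labels $h_1,\dots,h_N$ to the marked agents and the label $0$ to all other agents. Let $\nu$ be a finitely supported distribution on $\mathbb R\setminus\{0\}$. Call $\nu$ *certified* if there are multisets $\nu_N$ of $N$ of its atoms, with frequencies tending to $\nu$, such that for each large $N$ all orderings of $\nu_N$ are certified once $K$ is large.

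**Lemma 3.** *Take finitely many certified distributions. Let $\Sigma$ be the set of absolute values of their atoms, and let $H=\max\Sigma$. There is an odd function $\psi$ on $\pm\Sigma$, nonnegative and nondecreasing on $\Sigma$, such that $\psi(H)>0$ and $\sum_h\nu(h)\psi(h)\ge0$ for each of these distributions.*

*Proof.* Fix a large $N$, and then a $K$ for which all the finitely many relevant words are certified. For $\iota>0$, put
$$F_w(y)=\frac{T_w(y)-y_w}{\gamma}+\iota\sum_{v\in\mathcal N_w}(y_v-y_w).$$
Choose $\iota$ so small that the vectors in (7) satisfy $F(z)+h>0$ and $F(z')-h<0$ for all these words. Each $F_w$ is a continuous function of the differences $y_v-y_w$ and vanishes when they all vanish. In each difference separately, it is an increasing bijection of $\mathbb R$.

*Step 1: a scalar recursion.* Given a word, we solve $F_w(y)+h_w=0$ at every agent except spine agent $N+1$. Write $s_i=y_i-y_{i+1}$ along the spine.

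The equation of a leaf determines its offset from its spine agent. This offset increases with the leaf's label and is zero for the label $0$. The equation of spine agent $0$ then gives $s_0=0$, and that of spine agent $i$ gives
$$s_i=\Phi_{h_i}(s_{i-1}),\qquad1\le i\le N.$$
Each $\Phi_h$ is an increasing bijection, $\Phi_h(s)$ is strictly increasing in $h$, and $\Phi_0(0)=0$. These maps do not depend on $i$, because all agents use the same rule. Finally, $F_{N+1}(y)$ has the sign of $s_N$.

If $s_N\le0$, then $F(y)+h\le0$ at every agent. This is incompatible with $F(z)+h>0$, since $F_w(z)\le F_w(y)$ at an agent maximizing $z_w-y_w$. The same argument applies to $z'$. Hence
$$s_N>0\text{ for every ordering of }\nu_N,\qquad s_N<0\text{ for every ordering of }-\nu_N.\tag{9}$$

*Step 2: crossing times.* Let $n=\lfloor\sqrt N\rfloor$ and $S=\max\{\Phi_H^n(0),\Phi_{-H}^{-n}(0)\}>0$, where powers denote iteration. For $h\in\Sigma$, define the possibly infinite times
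$$\tau_h=\min\{j:\Phi_h^j(0)\ge S\},\qquad\tau_{-h}=\min\{j:\Phi_{-h}^j(S)\le0\}.$$
Both are nonincreasing in $h$. The sequences $\Phi_H^j(0)$ and $\Phi_{-H}^{-j}(0)$ increase strictly with $j$, so $\min\{\tau_H,\tau_{-H}\}=n$. Put $\chi(h)=\operatorname{sgn}(h)\,n/\tau_h$ on $\pm\Sigma$.

*Step 3: an unfavorable ordering.* Let $n_h$ be the multiplicities in $\nu_N$. We form runs of equal labels of two kinds.

- Split the copies of each $h>0$ into at most $n_h/(\tau_h-1)+1$ runs of length less than $\tau_h$. Each maps $(-\infty,0]$ into $(-\infty,S]$.
- From the copies of each $h<0$, form at least $n_h/\tau_h-1$ runs of length $\tau_h$. Each maps $(-\infty,S]$ into $(-\infty,0]$.

Suppose that the second kind were at least as numerous as the first. We could alternate the two kinds and then append the unused negative labels, which preserve $(-\infty,0]$. This would give $s_N\le0$, contrary to (9). Therefore
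$$\sum_{h>0}\Big(\frac{n_h}{\tau_h-1}+1\Big)>\sum_{h<0}\Big(\frac{n_h}{\tau_h}-1\Big).$$
Multiplying by $n/N$ and using $\tau_h\ge n$ gives
$$\frac1N\sum_hn_h\chi(h)\ge-\zeta_N,\qquad\zeta_N:=\frac1{n-1}+\frac{2|\Sigma|n}{N}\to0.$$

For $-\nu_N$, we exchange the roles of the signs. Positive runs of length $\tau_h$ map $[0,\infty)$ into $[S,\infty)$. Negative runs of length less than $\tau_h$ map $[S,\infty)$ into $[0,\infty)$. Unused positive labels preserve $[0,\infty)$. The same count gives $\frac1N\sum_hn_h\chi(-h)\le\zeta_N$.

The function $\psi_N(h)=\chi(h)-\chi(-h)$ is odd. On $\Sigma$ it is nondecreasing, takes values in $[0,2]$, and has $\psi_N(H)\ge1$. Its mean over each $\nu_N$ is at least $-2\zeta_N$. Any limit point as $N\to\infty$ proves the lemma. ∎

For $\delta<1/m$, let $\sigma=(1/m-\delta)/(1-\delta)\le1$. This is the limiting share of marked agents among the regular ones, and it equals $1$ when $m=1$. Call a triple $(\delta,\kappa,\epsilon)$ *achieved* if $\mathrm{Err}_m(\delta,\kappa)<\epsilon<\sigma$. For such a triple, write $\lambda=\sigma-(1-\sigma)\epsilon>0$.

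**Lemma 4.** *Suppose that some achieved triple has $\epsilon<\delta\kappa$. Then there is $a\in[0,1)$ such that every achieved triple satisfies*
$$\lambda\,\frac{u^a-u}{1+u}+\frac\delta{1-\delta}(1+\epsilon)^{1-a}(\kappa-\epsilon)^a\le\epsilon\qquad\text{for }0<u\le\frac{1-\epsilon}{1+\epsilon}.\tag{10}$$

*Proof.* *Step 1: hard instances.* Fix an achieved triple, a value $u$ as in (10), and a scale $t>0$. Put
$$B=\frac{\kappa-\epsilon}{1+\epsilon},\qquad q=\frac{\lambda}{(1+\epsilon)(1+u)},\qquad p=\sigma-q=\frac\epsilon{1+\epsilon}+qu.$$
Poison $\lfloor\delta mN\rfloor$ marked agents with the label $-Bt$. Give the other marked agents the labels $t$ and $-ut$, so that their shares among all regular agents tend to $p$ and $q$.

Let $\xi=t/(1+\epsilon)$. The regular mean tends to $(p-qu)t=\epsilon\xi$. The labels $t$, $0$ and $-ut$ are within $\xi$ of this limit, and $-Bt$ is at distance $\kappa\xi$ from it. Since $\epsilon>\mathrm{Err}_m$, Lemma 2 applies to every ordering for large $N$, with $\xi$ slightly enlarged. So the limiting distribution of the marked labels is certified. Its inequality in Lemma 3 reads
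$$p\,\psi(t)\ge q\,\psi(ut)+\frac\delta{1-\delta}\,\psi(Bt).\tag{11}$$

*Step 2: one score for all instances.* The triple with $\epsilon<\delta\kappa$ has $\delta>0$ and $\kappa-2\epsilon>\kappa(1-2\delta)\ge1$. So its value of $B$, denoted $B_0$, exceeds $1$. For this triple, (11) implies $\psi(B_0t)\le C_0\psi(t)$ with $C_0=(1-\delta)/\delta>1$.

Let $\mathcal K$ be the set of nondecreasing functions $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=1$ and $\psi(B_0^j)\le C_0^j$ for all integers $j\ge0$. It is compact under pointwise convergence.

Given finitely many inequalities (11), add inequalities of the distinguished triple at $t=1,B_0,\dots,B_0^{j-1}$. Take $j$ so large that $B_0^j$ is the largest absolute label. Lemma 3 provides a solution with $\psi(B_0^j)>0$, and hence $\psi(1)>0$. After normalization and extension as a nondecreasing step function, this solution lies in $\mathcal K$.

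By compactness, the set $\mathcal K^*$ of functions in $\mathcal K$ that satisfy *all* inequalities (11) is nonempty. It is also compact and convex.

*Step 3: a power score.* The family (11) is invariant under rescaling $t$, and it implies the growth bounds that define $\mathcal K$. Thus $\psi\mapsto\psi(2\,\cdot)/\psi(2)$ maps $\mathcal K^*$ continuously into itself. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. So some $\psi\in\mathcal K^*$ satisfies $\psi(2t)=2^a\psi(t)$ for all $t$, with $a\ge0$.

Since $t^{-a}\psi(t)$ is periodic in $\log t$, there is a constant $C>0$ with
$$\int_1^2\psi(rt)\,r^{-a-1}\,dr=Ct^a\qquad\text{for all }t>0.$$
Integrating (11) at scale $r$ against $r^{-a-1}dr$ gives $p\ge qu^a+\frac\delta{1-\delta}B^a$. Multiplying by $1+\epsilon$ yields (10).

Finally, suppose that $a\ge1$. Letting $u\to0$ in (10) for the distinguished triple, and using $B_0>1$, gives $\frac\delta{1-\delta}(\kappa-\epsilon)\le\epsilon$. This contradicts $\epsilon<\delta\kappa$. ∎

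*Proof of Theorem 2.* Take $m=1$, so that $\sigma=\lambda=1$. If $\mathrm{Err}_1\ge\min\{\delta\kappa,1\}$ for all $(\delta,\kappa)$, then $a=1$ works.

Otherwise Lemma 4 applies. Its exponent is positive, because $a=0$ and $u\to0$ in (10) would give $\epsilon\ge1$. Now (10) says that $J_a(\epsilon)\le\epsilon$ whenever $\mathrm{Err}_1(\delta,\kappa)<\epsilon<1$. Hence $E_a\le\mathrm{Err}_1\le\mathrm{Err}$ for all $(\delta,\kappa)$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We have $2/(3m)\le\sigma\le1/m$. It therefore suffices to rule out
$$\mathrm{Err}_m<\epsilon<\frac\sigma{14}\Lambda(\delta/\sigma,\kappa).\tag{12}$$
Since $\Lambda(\delta/\sigma,\kappa)\le\min\{2,\delta\kappa/\sigma\}$, (12) implies $\epsilon<\sigma/7$ and $\epsilon<\delta\kappa$. So Lemma 4 applies, with $\lambda\ge6\sigma/7$.

Both terms on the left of (10) are nonnegative. At $u=1/2$, the first is at least $\lambda(1-a)(\log2)/3$, which gives $1-a\le7\epsilon/\sigma$. The second is at least $\delta\kappa^a$, because $\kappa-\epsilon\ge(1-\delta)\kappa$.

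With $Z=7\epsilon(\log\kappa)/\sigma$, these bounds give $\epsilon\ge\delta\kappa e^{-Z}$. Hence
$$e^{2Z}-1\ge Ze^Z\ge(\delta/\sigma)\kappa\log\kappa,$$
contradicting (12). ∎

*Proof of Corollary 1.* As $\epsilon\to1$, we have $J_a(\epsilon)\to\frac\delta{1-\delta}2^{1-a}(\kappa-1)^a$. Since $\delta<1/3$, this limit is below $1$ for small $a$. Thus $E^*<1$, and Theorems 1 and 2 identify $E^*$ as the minimax value.

(i) The function $u\log(1/u)/(1+u)$ attains its maximum over $(0,1]$ at $u_*$, where its value is $u_*$. Put $B=(1-\delta)\kappa/(1+\delta\kappa)$. At $\epsilon=\delta\kappa$, the second term of (1) equals $\delta\kappa B^{a-1}$.

Suppose that (2) holds. Then $\delta\kappa\le1/2$, since otherwise $B\ge2$ and $\delta\kappa\log B>u_*$. So $u=u_*$ is allowed in (1) at $\epsilon=\delta\kappa$. Applying $e^x\ge1+x$ to both terms gives
$$J_a(\delta\kappa)\ge\delta\kappa+(1-a)(u_*-\delta\kappa\log B)\ge\delta\kappa.$$
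As $J_a(\epsilon)/\epsilon$ is strictly decreasing, $E_a\ge\delta\kappa$ for every $a$.

Suppose that (2) fails. If $\delta\kappa\ge1$, then $E^*<\delta\kappa$ already. Otherwise we use $u^a-u\le(1-a)u^a\log(1/u)$, and the uniform convergence of $u^a\log(1/u)$ as $a\uparrow1$. For $a$ close to $1$, they give
$$J_a(\delta\kappa)\le\delta\kappa+(1-a)\big(u_*-\delta\kappa\log B+o(1)\big)<\delta\kappa.$$
By continuity in $\epsilon$, we get $E_a<\delta\kappa$.

(ii) The lower bound is Theorem 3 with $m=1$. The upper bound is immediate if $\Lambda\ge1/4$. Otherwise take $a=1-\Lambda$ and $\epsilon=4\Lambda$. The first term of (1) is at most $1-a=\Lambda$. The second is at most
$$3\delta\kappa^a=\frac{3\delta\kappa}{1+\delta\kappa\log\kappa}\le3\Lambda.$$

(iii) Fix $\epsilon<1$. If $J_a(\epsilon)\le\epsilon$ held along a sequence $\kappa\to\infty$, the second term of (1) would force $a\to0$. The first term would then tend to $1$, a contradiction. ∎
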